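# Winding Numbers and the Feasibility of Decentralized PI-Control in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when decentralized PI-control can eliminate static errors with gains and a convergence rate that are independent of the network size. The plants are uniformly stable, locally coupled linear systems on graphs of bounded degree, with one sensor and one actuator per node. We show that a uniform rank condition must hold, and that certain integer winding numbers of the static gain must vanish. Otherwise, no decentralized linear time-invariant controller with bounded noise gain can reduce constant disturbances by even a fixed fraction. The two conditions are also sufficient for spatially invariant plants on periodic lattices of any dimension, and for heterogeneous plants on line-like networks whose neighbor gains are bounded away from zero. On a long ring, the winding number is the rounded flux of the relative gain array through any cut. Its modulus is a lower bound on the number of communication channels needed on every edge, and the bound is attained under an interaction condition.

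## I. Introduction

Large systems are usually regulated by many local PI-controllers, and a basic design question is whether these controllers need to communicate. Following Andreasson, Dimarogonas, Sandberg and Johansson [1], we call a controller *decentralized* if they do not, and *distributed* if neighbors exchange signals. It is shown in [1] that decentralized PI-control requires a certain system matrix to have full rank, and distributed averaging is proposed for plants that fail this test. This leaves two questions. For exactly which large systems is decentralized PI-control feasible? And how much communication do the others need?

We study these questions for uniformly stable, locally coupled plants, and require performance that does not deteriorate with size. The rank test then misses a topological obstruction. A plant can be stable, have an orthogonal static gain and have all diagonal relative gains close to one, and still admit no useful decentralized linear time-invariant (LTI) controller. The obstruction is a winding number of the static gain, and it applies on every graph of bounded degree (Theorem 1).

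Our main results show that there is no further obstruction in two classes. These are spatially invariant plants in any dimension (Theorem 6), and heterogeneous plants with interacting neighbors on line-like networks (Theorem 9). In both classes there is a dichotomy. Either decentralized PI-control eliminates static errors with size-independent performance, or no decentralized LTI controllers of any order reduce them by a fixed fraction with bounded noise gain. For rings, the same integer counts the channels required (Theorem 10).

For a single plant, decentralized regulation is classical [2]. The Fisher–Fuller theorem [3] gives stabilizing diagonal gains when the leading principal minors are nonzero, but it uses one time scale per loop. The relative gain array [4] and related static tests address pairing and tolerance to detuning [5], and [6] gives a recent treatment through robust D-stability. With unrestricted messages on a strongly connected graph, set-point control is solved in [7]. These works do not characterize feasibility uniformly in the network size. For large networks, [8] designs spatially invariant controllers that communicate, while [9], [10] derive limitations caused by relative measurements and noise.

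The invariant itself is known in other fields. It is a non-unitary version of the winding number of Exel and Loring [11], and on a line it corresponds to Kitaev's flow [12], [13]. To our knowledge, its role in decentralized regulation, its link to the relative gain array, and the sufficiency theorems are new.

Section II states the problem and Section III derives the obstruction. Section IV gives a general method for constructing PI-controllers. It is applied to lattices in Section V and to heterogeneous networks in Section VI. Section VII concludes.

## II. Model and problem setup

Consider the real linear system
$$\dot x=Ax+Bu+d,\qquad y=Cx+\eta, \tag{1}$$
with $u,y\in\mathbb R^m$, disturbance $d$, measurement noise $\eta$ and control error $e=y^{\rm ref}-y$. Each sensor/actuator pair is a node of a connected graph with node set $\mathcal V$, and each state belongs to a node.

A matrix has *range* $q$ if its entries vanish between nodes at distance greater than $q$. We write $X_{YZ}$ for a submatrix, $X_Y=X_{YY}$, and $X_Y^{-1}$ for the inverse of $X_Y$. Norms are Euclidean unless indicated.

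We consider a family of such systems, and *bounded* always means bounded over the family. A bounded set of matrices $F$ is *uniformly Hurwitz* if $(sI-F)^{-1}$ exists and is bounded for $\operatorname{Re}s\ge0$. Then $\|(sI-F)^{-1}\|\le c/(1+|s|)$ there, and $\|e^{Ft}\|\le ce^{-t/c}$, for some constant $c$. The following is assumed throughout.

**Assumption 1.** The node degrees and the norms and ranges of $A,B,C$ are bounded, and $A$ is uniformly Hurwitz.

Let $P(s)=C(sI-A)^{-1}B$ and $G=P(0)$, and let $H=G^{-1}$ when it exists. The *uniform rank condition* is that $H$ exists and is bounded. Equivalently, $\Xi=\begin{bmatrix}A&B\\C&0\end{bmatrix}$ has a bounded inverse. This is the uniform version of the test in [1].

The decentralized PI-controller is $u=K^Pe+K^I\int e\,dt$, with real diagonal gains of either sign. The family is *PI-scalable* if there are bounded gains for which the closed-loop matrices
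$$\begin{bmatrix}A-BK^PC&B\\-K^IC&0\end{bmatrix} \tag{2}$$
are uniformly Hurwitz. Static errors then vanish for all constant $d,\eta,y^{\rm ref}$.

For the negative results, each node may run any proper finite-dimensional LTI controller. The nodes may also use scalar *channels*, each directed from a node to a neighbor. A channel carries a linear function of the sender's controller state and adds noise to it.

Let $K(s)$ map $(e,\text{received signals})$ to $(u,-\text{sent signals})$, and define
$$\hat P=\operatorname{diag}(P,I),\qquad S=(I+\hat PK)^{-1},\qquad Q=KS .$$
For a stabilizing controller, $\|Q\|_\infty$ is the gain from sensor and channel noise to the controller outputs. The blocks $S_{11}(0)$ and $S_{12}(0)$ map constant output disturbances and channel offsets, respectively, to the static error.

The family is *attenuable* if there are stabilizing controllers without channels such that $\|Q\|_\infty$ is bounded and $\|S_{11}(0)\|\le\sigma$ for a constant $\sigma<1$. This is a weak requirement, since $u=0$ gives $\sigma=1$. A PI-scalable family is attenuable with $\sigma=0$.

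## III. Limitations of decentralized control

A *phase* is a diagonal unitary matrix $U=\operatorname{diag}(U_j)$. It is *$\theta$-slow* if $|U_i-U_j|\le\theta$ for all neighbors $i,j$. Extend $U$ to the states. Conjugation by $U$ changes $A,B,C$ by $O(\theta)$ and preserves the resolvent norm of $A$. Hence there is a constant $\ell\ge1$ such that
$$\|UP(s)U^*-P(s)\|\le\ell\theta,\qquad \operatorname{Re}s\ge0. \tag{3}$$
When $\ell\theta\|H\|<1$, define the *winding number*
$$\nu(G,U)=\frac1{2\pi\mathrm i}\operatorname{tr}\log\left(UGU^*G^{-1}\right), \tag{4}$$
using the power series of the logarithm. It is an integer, since the matrix in (4) has determinant one. It is therefore constant under continuous changes of $G$ and $U$ that keep this matrix at distance less than one from $I$.

**Condition (W).** The uniform rank condition holds, and there is $\theta>0$ such that $\nu(G,U)=0$ for all members of the family and all $\theta$-slow $U$.

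A set $\mathcal C$ of channels, possibly empty, is a *circulation* if each node sends on as many of them as it receives on. For a channel $c$ from $i$ to $j$, let $\alpha_c=\arg(U_j/U_i)\in(-\pi,\pi]$. Then $n_{\mathcal C}=\frac1{2\pi}\sum_{c\in\mathcal C}\alpha_c$ is an integer.

**Theorem 1.** *Suppose that a stabilizing controller achieves $\sigma=\|S_{11}(0)\|<1$, and let*
$$M=\|Q\|_\infty\,\frac{1+\|S_{12}(0)\|}{1-\sigma}.$$
*Then $G$ is invertible and $\|H\|\le M$. If $U$ is $\theta$-slow and $\ell\theta M<1$, then*
$$\min_{\mathcal C}n_{\mathcal C}\le-\nu(G,U)\le\max_{\mathcal C}n_{\mathcal C}, \tag{5}$$
*where $\mathcal C$ ranges over the circulations.*

*Proof.* Let $\Pi$ project onto the first $m$ coordinates, and put
$$Q_\tau=K(I-\tau\Pi+\hat PK)^{-1}=Q(I-\tau\Pi S)^{-1}.$$
Follow the path on which $\tau=0$ while $s$ decreases from $+\infty$ to $0$, and then $s=0$ while $\tau$ increases to $1$. Along it $Q_\tau$ is continuous and $\|Q_\tau\|\le M$. Since $\Pi\hat PQ=\Pi(I-\Pi S)$, we have $\Pi\hat PQ_1=\Pi$. Thus $G$ is invertible and
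$$Q_1(0)=\begin{bmatrix}H&0\\ *&X\end{bmatrix}$$
for some $X$. This proves the first claim.

For any phase $U$, let $U_{\rm r}$ and $U_{\rm s}$ extend $U$ to the channels by its values at the receivers and the senders, respectively. Each controller acts at a single node, so $KU_{\rm r}=U_{\rm s}K$. Consequently
$$\det\left(I+(Z-\hat P)Q_\tau\right)=\frac{\det(I-\tau\Pi+ZK)}{\det(I-\tau\Pi+\hat PK)} \tag{6}$$
is unchanged when the matrix $Z$ is replaced by $U_{\rm r}ZU_{\rm s}^*$. This invariance is an identity of rational functions of $s$. It therefore holds for the left side along the whole path, including at poles of $K$.

Now take the given $U$, and let
$$E=U_{\rm r}\hat PU_{\rm s}^*-\hat P=\operatorname{diag}(UPU^*-P,\ e^{\mathrm i\alpha}-I),\qquad\alpha=\operatorname{diag}(\alpha_c).$$
By the invariance, $\det(I+EQ_\tau)=1$. By (3), $\|EQ_\tau\|<1$. Hence $\operatorname{tr}\log(I+EQ_\tau)$ is constant along the path. It is zero at $s=\infty$, where $P$ and the channel rows of $Q$ vanish. Evaluating it at the other end gives
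$$\operatorname{tr}\log\left(I+(e^{\mathrm i\alpha}-I)X\right)=-2\pi\mathrm i\,\nu(G,U). \tag{7}$$

The polynomial $\Psi(\omega)=\det(I+(\operatorname{diag}(\omega)-I)X)$ has degree at most one in each $\omega_c$. Apply the invariance at the end of the path with $Z=\operatorname{diag}(G,\operatorname{diag}(\omega))$. It shows that, for every phase, $\Psi$ is unchanged when each $\omega_c$ is multiplied by the ratio of the phase at its receiver to that at its sender. So only monomials indexed by circulations occur, and
$$\Psi\left((e^{\mathrm it\alpha_c})_c\right)=\sum_{\mathcal C}a_{\mathcal C}\,e^{2\pi\mathrm i t n_{\mathcal C}},\qquad 0\le t\le1 .$$
Since $\|(e^{\mathrm it\alpha}-I)X\|\le\theta M<1$, this Laurent polynomial in $e^{2\pi\mathrm it}$ has no zero on the unit circle. By (7) it winds $-\nu(G,U)$ times. The argument principle places this number between its least and greatest exponents. ∎

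Without channels, the only circulation is the empty one. This gives the following.

**Corollary 2.** *Every attenuable family satisfies (W). If $\nu(G,U)\ne0$ for a $\theta$-slow $U$, then every stabilizing decentralized LTI controller satisfies*
$$\|Q\|_\infty\ge\frac{1-\|S_{11}(0)\|}{\ell\theta}. \tag{8}$$

## IV. Decentralized PI-control by sequential loop closing

We will close the loops in a bounded number of groups, with one time scale for each group. The first lemma is a uniform version of a standard singular perturbation argument [14].

**Lemma 3.** *Let the blocks $F_{ij}$ be bounded, and let $F_{11}$ and $F_0=F_{22}-F_{21}F_{11}^{-1}F_{12}$ be uniformly Hurwitz. Then $\begin{bmatrix}F_{11}&F_{12}\\\delta F_{21}&\delta F_{22}\end{bmatrix}$ is uniformly Hurwitz for some constant $\delta>0$. Moreover, inverses of uniformly Hurwitz matrices are uniformly Hurwitz.*

*Proof.* The Schur complement of $sI-F_{11}$ in the characteristic matrix is
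$$sI-\delta F_0-\delta s\,F_{21}(sI-F_{11})^{-1}F_{11}^{-1}F_{12}.$$
For $\operatorname{Re}s\ge0$ we have $\|(sI-\delta F_0)^{-1}\|\le c/(|s|+\delta)$, and the last term has norm at most $c'\delta|s|$. So $\delta=1/(2cc')$ works. The second claim follows from $(sI-F^{-1})^{-1}=-s^{-1}F(s^{-1}I-F)^{-1}$. ∎

Call a bounded set of matrices *local* if, for each $\varepsilon>0$, there is $q$ such that each of them is within $\varepsilon$ of a matrix of range $q$. Sums, products, transposes and submatrices preserve locality. So do bounded inverses, because
$$X^{-1}=cX^T\sum_{k\ge0}(I-cXX^T)^k \tag{9}$$
converges geometrically for a small constant $c>0$. Under the uniform rank condition, $G$ and $H$ are thus local.

Fix $\varepsilon_0>0$ so small that $A-B\Delta C$ is uniformly Hurwitz and $\|G\Delta\|\le1/2$ whenever $\|\Delta\|\le2\varepsilon_0$. A set of nodes is *$L$-separated* if its distinct elements are more than $L$ apart.

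**Lemma 4.** *Assume the uniform rank condition. Suppose that there are constants $c,p$ with the following property. For every $L$ there is $N$ such that each member has a real diagonal $\Delta_0$ with $\|\Delta_0\|\le\varepsilon_0$, and a chain $\emptyset=Y_0\subseteq\dots\subseteq Y_N=\mathcal V$, satisfying:*

1. *$\|(H+\Delta_0)_{Y_j}^{-1}\|\le c$ for all $j$;*
2. *each $Y_j\setminus Y_{j-1}$ is a union of $p$ sets that are $L$-separated.*

*Then the family is PI-scalable.*

*Proof.* Let $\varepsilon=\min(\varepsilon_0,1/(2c))$. We choose $K^P=\Delta_0+\Delta_1$, where $\Delta_1$ is diagonal with entries $\pm\varepsilon$, and write $H'=H+K^P$. Whatever the signs, $\|(H'_{Y_j})^{-1}\|\le2c$. Let $h$ bound $\|H'\|$, and set
$$b_0=2c,\qquad b_{k+1}=b_k+\tfrac2\varepsilon(1+hb_k)^2 .$$
Consider all matrices
$$\Sigma=(H+\Delta_0)_Z-H_{ZY}(H'_Y)^{-1}H_{YZ},$$
where $Y,Z$ are disjoint, $\Delta_0,\Delta_1$ are diagonal of norm at most $\varepsilon_0$, and $\|(H'_Y)^{-1}\|\le b_p$. They form a local set. Choose $L$ such that each is within $\varepsilon/2$ of a matrix of range $L$, and take the corresponding chains.

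Pass from $Y_{j-1}$ to $Y_j$ by adding the $p$ separated sets, which we may take disjoint, one at a time. Suppose that $k<p$ of them have been added, and that the current set $Y$ satisfies $\|(H'_Y)^{-1}\|\le b_k$. Let $Z$ be the next set. Since $Z$ is $L$-separated, $\Sigma$ is within $\varepsilon/2$ of a diagonal matrix. Let $J$ be the diagonal matrix of its signs, counting zero as positive, and choose $(\Delta_1)_Z=\varepsilon J$.

The Schur complement of $H'_Y$ in $H'_{Y\cup Z}$ is $\Sigma+\varepsilon J$, and $J(\Sigma+\varepsilon J)$ has symmetric part at least $\varepsilon/2$. Block inversion gives $\|(H'_{Y\cup Z})^{-1}\|\le b_{k+1}$. On reaching $Y_j$, the bound returns to $b_0$.

We have split $\mathcal V$ into at most $Np$ groups, and each $-J(\Sigma+\varepsilon J)$ is uniformly Hurwitz. Apply Lemma 3 once for each group, multiplying its rows by $J$ and a small constant. This gives a diagonal $T$, bounded with bounded inverse, such that $-TH'$ is uniformly Hurwitz.

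Finally let $K^I=\delta T^{-1}$ in (2). Since $-C(A-BK^PC)^{-1}B=(H')^{-1}$, the matrix $F_0$ of Lemma 3 is
$$-T^{-1}(H')^{-1}=T^{-1}(-TH')^{-1}T .$$
It is uniformly Hurwitz, and one more application of Lemma 3 completes the proof. ∎

## V. Spatially invariant systems

### A. Introduction

Let the graphs be the periodic lattices $\mathbb Z_n^D$, with $D$ fixed and $n\ge3$ arbitrary. Let $A,B,C$ be convolutions with fixed, finitely supported matrix kernels. Then $G$ is a convolution with an analytic scalar symbol
$$g(\vartheta)=\sum_{v\in\mathbb Z^D}g_ve^{\mathrm iv\cdot\vartheta}.$$
If $g$ has no zeros, let $w_j$ be its winding number around the origin as $\vartheta_j$ runs through one period.

Lemma 4 asks for many sets on which $H$ has a well-conditioned submatrix. When all $w_j=0$, Wiener–Hopf factorization [15] provides this for half-spaces. We construct periodic sets on which a similar factorization works locally.

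### B. Tame sets

Fix a finite nonempty $\Gamma\subset\mathbb Z^D\setminus\{0\}$. For $x\in\mathbb Z^D$ and nonempty $\Gamma'\subseteq\Gamma$, the *patch* of radius $R$ is
$$\{y\in\mathbb Z^D\cap(x+\operatorname{span}\Gamma'):\ |y-x|\le R\}.$$
The *increments* of a function $F$ along $v$ on a patch are the numbers $F(y+v)-F(y)$, with both points in the patch. A set $Y$ is *monotone along $v$* there if the increments of its indicator do not take both signs. It is *$R$-tame* if on every patch of radius $R$ it is monotone along some $v\in\Gamma'$.

**Lemma 5.** *For every $R$ there are $r_0,n_0$ such that, for $n\ge n_0$, there is a map $X\mapsto Y(X)$ on the $n$-periodic subsets of $\mathbb Z^D$ with the following properties. It preserves inclusions, fixes $\emptyset$ and $\mathbb Z^D$, and has $R$-tame values. Whether $y\in Y(X)$ depends only on the part of $X$ within distance $r_0$ of $y$.*

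*Proof.* Call a function $F$ *$(k,R,\delta)$-regular with margin $M$* if on every patch of radius $R$ at least one of the following holds:

- (i) for some $v\in\Gamma'$, the increments along $v$ are all $\ge M$ or all $\le-M$;
- (ii) $|F|\ge M$, and $\{F<0\}$ is monotone along some $v\in\Gamma'$;
- (iii) $\operatorname{rank}\Gamma'\le k$, and $F$ is within $\delta$ of an affine function.

We prove the following by downward induction on $k$. For all $R,\delta,M>0$ and all large $n$, there is an order-reversing map $X\mapsto F^X$ into periodic functions that are regular in this sense, with $F^\emptyset\ge M$ and $F^{\mathbb Z^D}\le-M$. Its range of dependence is bounded independently of $n$. By scaling, only the ratio $\delta/M$ matters.

The case $k=0$ gives the lemma, with $Y(X)=\{F^X<0\}$. For $k=D$, average $M(1-2\cdot\mathbf 1_X)$ over large cubes. We now pass from $k$ to $k-1$.

*Step 1: a rounding operator.* Let $E$ be a $k$-dimensional space spanned by elements of $\Gamma$. Extend a basis of $E\cap\mathbb Z^D$ to a basis of $\mathbb Z^D$. This identifies each lattice coset of $E$ with $\mathbb Z^k$, and we define an operator $T_E$ on each coset separately.

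Mollifying hat functions and $\max(u,0)$ with an even kernel gives two smooth functions:

- a function $\psi\ge0$, supported in $[-2,2]^k$, with $\sum_{z\in\mathbb Z^k}\psi(\xi-z)\lambda(z)=\lambda(\xi)$ for every affine $\lambda$;
- a convex function $\beta$, with $\beta(u)=0$ for $u\le-1$ and $\beta(u)-\beta(-u)=u$.

By Sard's theorem there is $t$ such that zero is a regular value of $t+\sum_z a_z\psi(\xi-z)$ for every finitely supported integer sequence $(a_z)$. Let $C_0$ bound $\|\nabla\sum_z e_z\psi(\xi-z)\|_1$ for all $|e_z|\le2$, and put $\kappa=6C_0+5$. For a large $\rho_0$, choose a real $\rho\in[\rho_0,2\rho_0]$ such that $n/\rho$ is an integer.

Let $q_z$ be $F(\lfloor\rho z\rfloor)$ rounded down to $t+\mathbb Z$, and let $N_z=\{y:|y-\rho z|_\infty\le3\rho\}$. Define
$$c_z^-=\min\Big(q_z,\ \min_{N_z}F+\kappa\Big),\qquad c_z^+=\max\Big(q_z,\ \max_{N_z}F-\kappa\Big),$$
$$F^\pm=\sum_zc_z^\pm\,\psi(y/\rho-z),\qquad T_EF=F+\beta(F^--F)-\beta(F-F^+).$$
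The function $u+\beta(a-u)-\beta(u-b)$ is nondecreasing in each variable on $\{a\le b\}$, since $\beta$ is convex and $\beta'(u)+\beta'(-u)=1$. Hence $T_E$ preserves order. It also preserves periodicity, has range $O(\rho)$, and has three further properties.

**(T1)** $|T_EF-F|\le\kappa$. Indeed, $F^--F\le\kappa$ and $F-F^+\le\kappa$.

**(T2)** Suppose that $F$ takes both a value $\ge F(y)+\kappa+1$ and a value $\le F(y)-\kappa-1$ within sup-distance $\rho$ of $y$ in its coset. Then $T_EF(y)=F(y)$, since both arguments of $\beta$ are at most $-1$.

**(T3)** Suppose that $F$ is within $\delta'=\rho_0^{-2}$ of an affine function $\lambda(y/\rho)$ up to sup-distance $10\rho$ from $x$ in its coset. Then, up to sup-distance $\rho$ from $x$, $T_EF$ is within $\delta'$ of $\phi(y/\rho)$, where $\phi$ has second derivatives bounded by $C$ and satisfies $|\phi|+\|\nabla\phi\|_1\ge c$ at $x/\rho$. The constants $C,c>0$ are independent of $\rho_0$, provided it is large.

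To prove (T3), let $a=\|\nabla\lambda\|_1$. If $a\ge\kappa+2$, then (T2) applies and we take $\phi=\lambda$. Otherwise take
$$\phi=\lambda+\beta(F^--\lambda)-\beta(\lambda-F^+),$$
viewed as a function of $\xi=y/\rho$. For the relevant $z$,
$$c^\mp_z=\lambda(z)\pm\min(0,\kappa-3a)+e_z^\mp,\qquad|e_z^\mp|\le2 .$$
Hence $\phi$ has bounded second derivatives, and $\|\nabla\phi-\nabla\lambda\|_1\le2C_0$. This settles the case $a\ge2C_0+1$.

If $a<2C_0+1$, then $3a<\kappa-2$. So $c_z^\pm=q_z$, and $\phi=\sum_zq_z\psi(\xi-z)$. When $|\phi(x/\rho)|\le1$, the nearby $q_z$ are bounded and form one of finitely many patterns up to translation. The choice of $t$ and compactness then give $c$.

*Step 2: applying the operators.* Let $b$ be the number of spaces $E$, and put $M=8(b+1)(\kappa+1)$. By induction, take $F=F^X$ to be $(k,R',\delta')$-regular with margin $M$, where $R'$ is a sufficiently large multiple of $\rho_0$. Apply all the $T_E$ in a fixed order, and call the result $\tilde F$. By (T1), it and every intermediate function are within $b\kappa$ of $F$.

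Consider the patch of radius $R$ given by $x$ and $\Gamma'$. If $F$ satisfies (i) or (ii) at radius $R'$, then $\tilde F$ inherits that property with margin one. Otherwise $F$ satisfies (iii) at radius $R'$, and there are three cases.

1. The affine function changes by at least $M/2$ along some $v\in\Gamma'$. Then $\tilde F$ satisfies (i) with margin one.
2. Case 1 fails, and $|F|\ge M$ on the small patch. Then no step along $\Gamma'$ changes the sign of $F$, so $\tilde F$ satisfies (ii) with margin one.
3. Both cases fail. Moving $x$ within the patch and doubling $R$, we may assume that $|F(x)|<M$ and
$$\Gamma'\subseteq\Gamma_x:=\{v\in\Gamma:\ |F(x+v)-F(x)|<M\}.$$

It remains to treat case 3. Properties (i) and (ii) fail for $F$ at $(x,\Gamma_x)$. So $E_x=\operatorname{span}\Gamma_x$ has dimension at most $k$, and $F$ is within $\delta'$ of an affine function on its patch of radius $R'$.

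Let $E\ne E_x$ be one of the $b$ spaces. Then $\Gamma\cap E\not\subseteq\Gamma_x$. On the patch of radius $R'$ at $x$ for $\Gamma_x\cup(\Gamma\cap E)$, property (ii) fails. Either (i) or (iii) therefore supplies a vector $v\in(\Gamma\cap E)\setminus\Gamma_x$ whose increments have one sign and modulus at least $M-1$. By (T2), $T_E$ changes no value on $x+E_x$ within distance $R'/2$ of $x$.

On the small patch, $\tilde F$ thus equals $F$ if $\dim E_x<k$, and $T_{E_x}F$ if $\dim E_x=k$. In both cases it is within $O(\rho_0^{-2})$ of an affine function, by (T3). If $\operatorname{rank}\Gamma'<k$, this is (iii) for $k-1$. If $\operatorname{rank}\Gamma'=k$, then $\Gamma'$ spans $E_x$. When $\|\nabla\phi\|_1\ge c/2$ at $x/\rho$, we obtain (i) with margin $c'/\rho_0$ for a constant $c'>0$. Otherwise $\tilde F$ has one sign and modulus at least $c/4$, which gives (ii).

Hence $\tilde F$ is $(k-1,R,O(\rho_0^{-2}))$-regular with margin $c'/\rho_0$. The ratio of error to margin tends to zero as $\rho_0\to\infty$. The conditions for $\emptyset$ and $\mathbb Z^D$ follow from (T1), and the induction is complete. ∎

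### C. Decentralized PI-control

**Theorem 6.** *For a spatially invariant family satisfying Assumption 1, in any dimension $D$, the following are equivalent:*

- *(a) the family is PI-scalable;*
- *(b) the family is attenuable;*
- *(c) the symbol $g$ has no zeros, and $w_1=\dots=w_D=0$.*

*If $g$ has no zeros and some $w_j\ne0$, then for large $n$ every stabilizing decentralized LTI controller has $\|Q\|_\infty\ge(1-\|S_{11}(0)\|)\,n/(2\pi\ell)$.*

*Proof.* Clearly (a) implies (b). The uniform rank condition holds exactly when $g$ has no zeros. For $U_x=e^{2\pi\mathrm ix_j/n}$, the matrix in (4) has the eigenvalues $g(\vartheta+2\pi e_j/n)/g(\vartheta)$, where $\vartheta\in\frac{2\pi}n\mathbb Z_n^D$ and $e_j$ is the $j$th unit vector. So $\nu(G,U)=n^{D-1}w_j$ for large $n$. Corollary 2 now shows that (b) implies (c), and gives the last claim.

Assume (c). Then $1/g=e^f$, where $f$ is smooth and has summable Fourier coefficients $f_v$. Put $\gamma=\exp(-\sum_v|f_v|)$. Let $\tau_v$ be translation by $v$ on $\ell^2(\mathbb Z^D)$, and define
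$$\bar H=\exp\sum_vf_v\tau_v,\qquad H^{\Gamma'}=\exp\sum_{v\in\Gamma'}f_v\tau_v .$$
Choose $\Gamma$ such that $\|\bar H-e^{f_0}H^\Gamma\|\le\gamma/4$.

*Step 1: factorization.* Let $Y$ be $R$-tame for every $R$. We claim that
$$\|(H^{\Gamma'}_Y)^{-1}\|\le\exp\sum_{v\in\Gamma'}|f_v|\qquad\text{for all }\Gamma'\subseteq\Gamma .$$
This is trivial for empty $\Gamma'$. Otherwise $H_Y^{\Gamma'}$ is a direct sum over the cosets of $\operatorname{span}\Gamma'$. Since $\Gamma'$ is finite, $Y$ is monotone on each whole coset along some $v\in\Gamma'$. There the operators $e^{\pm f_v\tau_v}$ are block triangular with respect to $Y$, so their restrictions to $Y$ are mutually inverse. Since convolutions commute, $H_Y^{\Gamma'}$ is on this coset the product of $(e^{f_v\tau_v})_Y$ and $H_Y^{\Gamma'\setminus\{v\}}$, in one of the two orders. The claim follows by induction on $|\Gamma'|$. In particular,
$$\|\bar H_Y\xi\|\ge\tfrac34\gamma\|\xi\|\qquad\text{for all }\xi\in\ell^2(Y). \tag{10}$$

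*Step 2: localization.* We claim that, for large $R$ and $n$, every periodic $R$-tame set satisfies $\|H_Y^{-1}\|\le4/\gamma$. The argument is of the kind used in [16]. If the claim fails, there are $R,n\to\infty$ and unit vectors $\xi$ with $\|H_Y\xi\|\le\gamma/4$.

Let $\chi$ be the indicator of a cube, normalized in $\ell^2$. Its translates $\chi_x$ satisfy $\sum_x\chi_x^2=1$. If $h_v$ are the Fourier coefficients of $1/g$, then
$$\Big(\sum_x\|(H\chi_x-\chi_xH)\xi\|^2\Big)^{1/2}\le\sum_v|h_v|\,\|\chi-\tau_v\chi\|\le\gamma/4$$
for a fixed, large cube. So some $\xi'=\chi_x\xi\ne0$ satisfies $\|H_Y\xi'\|\le\frac12\gamma\|\xi'\|$. Translate $x$ to the origin, normalize $\xi'$, and pass to a pointwise limit of $Y$ and $\xi'$. The limit set is $R$-tame for every $R$, which contradicts (10).

*Step 3: the chain.* Fix such an $R$ and apply Lemma 5. Given $L$, greedy coloring splits $\mathbb Z_n^D$ into $N$ classes that are $L$-separated, with $N$ independent of $n$. Let $X_j$ be the union of the first $j$ classes, and let $Y_j=Y(X_j)$. Then $Y_j\setminus Y_{j-1}$ is covered by $p=(2r_0+1)^D$ translates of class $j$. Lemma 4 applies with $\Delta_0=0$. The finitely many small $n$ are included by using the chain $\emptyset\subset\mathcal V$ and enlarging $c$ and $p$. ∎

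**Note 1.** The gains constructed here vary from node to node, although the plant does not.

## VI. Heterogeneous networks

### A. Introduction

We now drop spatial invariance. A family of graphs is *line-like* if there is $w$ such that, for every $r$, there is $R$ for which each graph has the following structure:

- The nodes are partitioned into black and white *areas* of diameter at most $R$. Distinct areas of the same color are more than $r$ apart.
- There are nodes called *gates*, pairwise more than $3r$ apart. Each end of each black–white edge is within distance $w$ of a gate.

Examples are strings, rings, strips and tubes of fixed width, and all subdivisions of a fixed graph. In each case the long lines are cut into segments of alternating color.

**Assumption 2.** There is a constant $\mu>0$ such that $|G_{ij}|\ge\mu$ for all ordered pairs of neighbors $i,j$.

### B. Infinite networks

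Assume the uniform rank condition. Take a sequence of members, each with a root node, and number the nodes by increasing distance from the root. Along a subsequence, each ball about the root is eventually constant, and all entries of $G$ and $H$ converge. By locality, these matrices and their transposes converge strongly. The limits $\bar G$ and $\bar H$ are mutually inverse operators on $\ell^2$ of the limit graph, and they are norm limits of operators of finite range.

Call a node set $J$ of the limit graph a *side* if only finitely many edges leave it. The blocks of $\bar G$ and $\bar H$ between a side and its complement are compact. Hence $\bar G_J$ and $\bar H_J$ are inverse to each other modulo compact operators, and are Fredholm with opposite indices. We use the standard formula [17, Section 19.1]
$$\operatorname{ind}T=\operatorname{tr}(I-T'T)-\operatorname{tr}(I-TT'), \tag{11}$$
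which holds for bounded $T,T'$ whenever both differences are of trace class.

**Lemma 7.** *Let $J$ be a side, let $f(i)=\max(0,1-\operatorname{dist}(i,J)/L)$, and let $U=e^{2\pi\mathrm if}$. This phase equals one outside a finite set, so it defines a $(2\pi/L)$-slow phase on all late members of the sequence. If $L$ is large, then $\nu(G,U)=-\operatorname{ind}\bar G_J$ for all late members.*

*Proof.* The matrices $(UGU^*-G)H$ have bounded rank and converge in norm. So the integers $\nu(G,U)$ eventually equal $\nu(\bar G,U)$. Choose an operator $X$ of finite range close to $\bar G$, and then take $L$ large. Neither $\nu$ nor the index changes along the segment from $\bar G$ to $X$.

Put $X_t=e^{2\pi\mathrm itf}Xe^{-2\pi\mathrm itf}$ for $0\le t\le1$. Then $X_t-X$ is small and has finite rank, and
$$\frac d{dt}\operatorname{tr}\log(X_tX^{-1})=2\pi\mathrm i\operatorname{tr}\left((fX-Xf)X^{-1}\right).$$
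The trace on the right is unchanged when $f$ is replaced by $\mathbf 1_J$, since their difference has finite rank. Therefore
$$\nu(X,U)=\operatorname{tr}\big(X_{JJ^c}(X^{-1})_{J^cJ}\big)-\operatorname{tr}\big(X_{J^cJ}(X^{-1})_{JJ^c}\big).$$
By (11), this equals $-\operatorname{ind}X_J$. ∎

The next lemma shows that small proportional gains remove any singularity that is not forced by the index. Its shortest-path argument is borrowed from maximum-rank matrix completion [18].

**Lemma 8.** *Assume (W) and Assumption 2. For every side $Y$ there is a finitely supported real diagonal $\Delta$ on $Y$, with $\|\Delta\|<\varepsilon_0$, such that $\bar H_Y+\Delta$ is invertible.*

*Proof.* By Lemma 7, all sides have index zero. Choose $\Delta$ to minimize $\dim\ker T$, where $T=\bar H_Y+\Delta$, and suppose that $0\ne\xi\in\ker T$. Let $W$ be the Moore–Penrose inverse of $T$, and let $\zeta\in\ker T^*=\ker W$.

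Let $\Theta$ be a small, finitely supported diagonal matrix. If $(T+\Theta)v=0$, then $(I+W\Theta)v$ is the projection of $v$ onto $\ker T$. So $I+W\Theta$ maps $\ker(T+\Theta)$ injectively into $\ker T$, and onto it by minimality. Taking $v=(I+W\Theta)^{-1}\xi$ gives
$$\sum_{k\ge0}(-1)^k\zeta^T\Theta(W\Theta)^k\xi=\zeta^T\Theta v=0 . \tag{12}$$

Draw an arc $j\to i$ when $W_{ij}\ne0$. Let $J\subseteq Y$ consist of the support of $\xi$ and all nodes reachable from it. We claim that $\zeta$ vanishes on $J$. If not, take a shortest path $i_1,\dots,i_q$ from the support of $\xi$ to that of $\zeta$. No other ordering of these nodes is a path starting in the support of $\xi$. Hence the coefficient of $\Theta_{i_1}\cdots\Theta_{i_q}$ in (12) is
$$\pm\zeta_{i_q}W_{i_qi_{q-1}}\cdots W_{i_2i_1}\xi_{i_1}\ne0,$$
a contradiction.

Thus $\ell^2(J)$ is invariant under $W$ and orthogonal to $\ker W$, so $W_J$ is injective. It is not surjective, since the range of $W$ is orthogonal to $\xi$.

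On the other hand, $W-\bar G_Y$ is compact, since both operators invert $T$ modulo compact operators. So $\bar G_{Y\setminus J,\,J}$ is compact, and by Assumption 2 only finitely many edges join $J$ to $Y\setminus J$. Then $J$ is a side, and $W_J$ is Fredholm with $\operatorname{ind}W_J=\operatorname{ind}\bar G_J=0$. This is a contradiction. Hence $T$ is injective, and it is invertible because its index is zero. ∎

### C. Decentralized PI-control

**Theorem 9.** *For a family on line-like graphs satisfying Assumptions 1 and 2, the following are equivalent: it is PI-scalable; it is attenuable; it satisfies (W).*

*Proof.* By Corollary 2, it suffices to derive PI-scalability from (W). Let $\mathcal B$ and $\mathcal W$ be the black and white nodes at scale $r$. For diagonal $\Delta$ with $\|\Delta\|\le\varepsilon_0$, put
$$G^\Delta=(H+\Delta)^{-1},\qquad X(\Delta)=H_{\mathcal{BW}}G^\Delta_{\mathcal{WB}}.$$
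These matrices are local, uniformly in $r$ and $\Delta$, and
$$(H+\Delta)_{\mathcal B}\,G^\Delta_{\mathcal B}=I-X(\Delta). \tag{13}$$
For a gate $b$, let $\chi_b$ project onto the ball of radius $r$ about $b$. These balls are more than $r$ apart.

*Step 1: one gate.* We claim that there is a constant $c_1$ such that, for all large $r$, each gate has a $\Delta_b$ supported in its ball with $\|\Delta_b\|\le\varepsilon_0$ and
$$\|(I-\chi_bX(\Delta_b)\chi_b)^{-1}\|\le c_1 .$$
Otherwise there is a sequence of gates with $r\to\infty$ whose best bounds tend to infinity. Pass to a limit rooted at these gates, keeping the colors. Both colors are sides in the limit.

Lemma 8 gives a finitely supported $\Delta$ for which $(\bar H+\Delta)_{\mathcal B}$ and $(\bar H+\Delta)_{\mathcal W}$ are invertible. By block inversion, $\bar G^\Delta_{\mathcal B}$ is invertible too. So $I-\bar X(\Delta)$ is invertible by (13). By locality, the matrices $\chi_bX(\Delta)\chi_b$ are uniformly approximated by their restrictions to fixed balls about the root. They therefore converge to $\bar X(\Delta)$ in norm, a contradiction.

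*Step 2: all gates.* Let $\Delta_0=\sum_b\Delta_b$ and $\chi=\sum_b\chi_b$. As $r\to\infty$, uniformly over the family,
$$X(\Delta_0)=\chi X(\Delta_0)\chi+o(1)=\sum_b\chi_bX(\Delta_0)\chi_b+o(1)=\sum_b\chi_bX(\Delta_b)\chi_b+o(1).$$
The first equality holds because the colors meet only near gates, and the second because the balls are far apart. For the third, use
$$G^{\Delta_0}-G^{\Delta_b}=-G^{\Delta_0}(\Delta_0-\Delta_b)G^{\Delta_b},\qquad(\Delta_0-\Delta_b)G^{\Delta_b}\chi_b=o(1).$$
Write $H'=H+\Delta_0$ and $G'=G^{\Delta_0}$. By Step 1 and (13), $(H'_{\mathcal B})^{-1}$ is bounded independently of $r$, for large $r$.

*Step 3: the chain.* By block inversion, $H'_Y$ has a bounded inverse if and only if $G'_{\mathcal V\setminus Y}$ has one. In particular, $G'_{\mathcal W}$ has one.

If $Y$ is a union of black areas, the blocks of $H'$ between $Y$ and $\mathcal B\setminus Y$ are $o(1)$. So $H'_Y$ has a bounded inverse for large $r$. In the same way, $G'_Z$ has a bounded inverse for every union $Z$ of white areas, and hence so does $H'_{\mathcal V\setminus Z}$.

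Fix such an $r$, and let $p$ bound the number of nodes in an area. Given $L$, greedily divide the areas of each color into boundedly many classes, with the areas in a class more than $L$ apart. Adding the black classes one at a time, and then the white classes, gives the chain required in Lemma 4. ∎

**Remark 1.** On a tree, every slow phase can be deformed through slow phases to a constant, by shrinking its increments along the edges. So for strings and other line-like trees, (W) reduces to the uniform rank condition.

### D. Distributed PI-control of rings

Let the graphs be rings $\mathbb Z_m$. For large $m$, put $U_0=\operatorname{diag}(e^{2\pi\mathrm ij/m})$ and $\nu(G)=\nu(G,U_0)$. The relative gain array [4] has the entries $\Lambda_{ij}=G_{ij}H_{ji}$. Define its *flux* through the edge $(j,j+1)$ by
$$\Phi_j=\sum_{1\le a\le m/4}\ \sum_{0\le b\le m/4}\left(\Lambda_{j+a,\,j-b}-\Lambda_{j-b,\,j+a}\right).$$

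**Theorem 10.** *Let a family of rings satisfy Assumption 1 and the uniform rank condition.*

1. *As $m\to\infty$, $\max_j|\Phi_j-\nu(G)|\to0$ uniformly. Condition (W) holds if and only if $\nu(G)=0$ for all members with large $m$.*
2. *Consider stabilizing controllers with bounded $\|Q\|_\infty$ and $\|S_{11}(0)\|\le\sigma<1$. For large $m$ they use at least $|\nu(G)|$ channels on every edge. These are directed from $j+1$ to $j$ if $\nu(G)>0$, and from $j$ to $j+1$ if $\nu(G)<0$.*
3. *Suppose that $\nu(G)=\nu$ for all members with large $m$, and that $|G_{j,\,j-\nu\pm1}|\ge\mu>0$ for all members and all $j$. Then $|\nu|$ channels per edge suffice for zero static error, bounded $\|Q\|_\infty$ and a uniformly Hurwitz closed loop.*

*Proof.* 1) Take any sequence of rings and edges with $m\to\infty$, and pass to a limit rooted at $j$. The limit graph is $\mathbb Z$. For $J=\{1,2,\dots\}$, the phase of Lemma 7 makes one turn around the ring. A slow phase making $q$ turns can be deformed through slow phases to $U_0^q$, by interpolating its edge increments to their mean. So eventually $\nu(G)=-\operatorname{ind}\bar G_J$.

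Applying (9) to $A$ and $\Xi$ shows that the entries of $G$ and $H$ decay exponentially with distance, uniformly. Thus (11) applies to $\bar G_J$ and $\bar H_J$, and dominated convergence gives $\Phi_j\to-\operatorname{ind}\bar G_J$. This proves the first claim.

For the second, write $W(U)=UGU^*H$. Then
$$W(UU')=U\,W(U')\,U^*\,W(U).$$
By continuity, $\operatorname{tr}\log$ is additive on products of matrices near $I$. Hence a sufficiently slow phase making $q$ turns has winding number $q\,\nu(G)$. On rings of bounded size, sufficiently slow phases have $q=0$. The claim follows.

2) Since $S_{12}(0)=-GQ_{12}(0)$, the number $M$ in Theorem 1 is bounded. So (5) applies to $U_0$ for large $m$. Here $n_{\mathcal C}$ is the net number of channels of $\mathcal C$ crossing any given edge in the positive direction, which gives the bound.

3) Let node $j$ command actuator $j-\nu$. Relay the command over $|\nu|$ edges, passing it through the filter $1/(s+1)$ before each transmission. Every edge then carries $|\nu|$ channels.

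The plant together with these filters satisfies Assumption 1. Its static gain $G'_{jk}=G_{j,k-\nu}$ has a bounded inverse and satisfies Assumption 2. Moreover,
$$U_0G'U_0^*(G')^{-1}=e^{-2\pi\mathrm i\nu/m}\,U_0GU_0^*H,$$
so $\nu(G')=0$ for large $m$. Part 1 and Theorem 9 provide the PI gains. Channel noise enters a uniformly Hurwitz closed loop through bounded matrices, so $\|Q\|_\infty$ is bounded. ∎

**Remark 2.** The averaging controller of [1] sends one scalar in each direction on each edge. By part 2, it cannot attenuate constant disturbances uniformly with bounded noise gain when $|\nu(G)|\ge2$, however it is tuned.

**Note 2.** Assumption 2 cannot be omitted from Theorem 9. Interleave two decoupled rings whose static gains are opposite cyclic shifts. The combined ring has $\nu(G)=0$, but neither half is attenuable.

### E. Example

Consider the ring
$$\dot x_j=-x_j+ax_{j-1}+u_{j-1}-au_j,\qquad y_j=x_j,\qquad0<a<1 .$$
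With $z=e^{\mathrm i\vartheta}$, its symbol is
$$g=\frac{z-a}{1-az}=-a+(1-a^2)\sum_{k\ge1}a^{k-1}z^k .$$
Since $|g|=1$, the matrix $G$ is orthogonal, and the uniform rank condition holds. As $m\to\infty$, we have $\Lambda_{jj}\to a^2$ and $\Lambda_{j,j-1}\to(1-a^2)^2$. For $a=0.95$ these values are about $0.90$ and $0.0095$.

The usual rule of pairing on relative gains near one selects the pairs $(y_j,u_j)$. But $g$ winds once around the origin. With this pairing, every decentralized LTI controller that reduces all constant output disturbances by one percent has a noise gain that grows at least linearly in $m$.

Pairing $y_j$ with $u_{j-1}$ gives the symbol $g/z$, which does not wind. By Theorem 6 this pairing is PI-scalable, although its relative gain is below $0.01$.

## VII. Discussion and Conclusions

For uniformly stable, locally coupled plants, scalable decentralized regulation requires a uniform rank condition and vanishing winding numbers. These conditions are also sufficient for spatially invariant plants in every dimension, and for line-like networks with interacting neighbors. In these classes, feasibility depends only on the static gain, and higher-order LTI controllers are feasible only when PI-controllers are. On rings, the flux of the relative gain array identifies the obstruction and, under an interaction condition, the exact communication needed to remove it.

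The constants in the sufficiency proofs are not explicit, and the resulting convergence rates may be very small. Sufficiency is not established for heterogeneous plants on general graphs. The lower bounds use time invariance, and do not cover time-varying controllers, which can signal through the plant [19]. The power system of [1] already fails the rank test, so the obstruction found here is separate from the one identified there.
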